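# The Space Complexity of Hard-Clustering with Gaussian Mixture Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Complete-data maximum likelihood estimation (CMLE) asks for a mixture of $K$ spherical Gaussians together with a hard clustering of the data. Blömer, Brauer and Bujna [BBB16] obtained $(1+\varepsilon)$-approximations for well-defined instances by adapting sampling algorithms for $K$-means. For $K$-means, such algorithms have been improved with coresets, which compress the data in one pass to a size polynomial in $K$, $1/\varepsilon$ and the bit length of a point.

In this paper, we determine how far this improvement carries over to CMLE. For integer coordinates below $\Delta$, where $\log\Delta\ge\max\{\varepsilon^{-2},K^2\}$, the space needed for one pass is, up to polynomial factors,
$$2^{\Theta\left(\min\left\{K,\ \sqrt{\varepsilon^{-1}\log\log\Delta}\right\}\right)}.$$
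The lower bound is unconditional and holds for randomized algorithms on the line. The upper bound is deterministic and holds in every dimension. We also show that two passes need only polynomial space. If points can be deleted, then one pass needs, up to a factor $K^{O(K)}$, as many bits as there are points in the variance grid of [BBB16].

## 1 Preliminaries

We first recall the objective function and the restrictions of [BBB16]. Then we describe the streaming model and what is known about it. Throughout, $\log$ is the binary logarithm and $0<\varepsilon\le 1/2$.

### 1.1 Well-Defined Instances

The cost of $x\in\mathbb R^d$ under a weighted spherical Gaussian is
$$\mathcal L_x(w,\mu,\sigma^2)=\frac d2\ln(2\pi\sigma^2)+\frac{\|x-\mu\|^2}{2\sigma^2}-\ln w .$$
For a mixture $\theta=\{(w_k,\mu_k,\sigma_k^2)\}_{k=1}^K$, let $\mathcal L_x(\theta)=\min_k\mathcal L_x(w_k,\mu_k,\sigma_k^2)$ and $\mathcal L_X(\theta)=\sum_{x\in X}\mathcal L_x(\theta)$.

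**Definition 1.** Let $\Delta=2^b$ and $U=\{0,\dots,\Delta-1\}^d$. An *instance* is a set $X\subseteq U$ of $n\ge 2K$ points whose pairwise squared distances are at least $4d/\pi$. We write $OPT$ for the minimum of $\sum_k\sum_{x\in C_k}\mathcal L_x(w_k,\mu_k,\sigma_k^2)$ over all mixtures and all partitions of $X$ into clusters $C_1,\dots,C_K$ of at least two points each.

These are the well-defined instances and partitions of [BBB16], placed on a grid so that bits can be counted. In an optimal solution, $w_k=|C_k|/n$, the point $\mu_k$ is the mean of $C_k$, and $d|C_k|\sigma_k^2=\sum_{x\in C_k}\|x-\mu_k\|^2$. Hence
$$OPT=\sum_{k=1}^K|C_k|\left(d\ln(\sqrt{2\pi}\,\sigma_k)+\frac d2-\ln w_k\right).\tag{1}$$
Moreover, $2\pi\sigma_k^2\ge1$ by [BBB16, Lemma 9]. We require the same of the output, since a vanishing variance could otherwise drive the cost to $-\infty$.

**Definition 2.** A mixture with $K$ components is *admissible* if $2\pi\sigma_k^2\ge1$ for all $k$. It is an *$\varepsilon$-solution* if, in addition, $\mathcal L_X(\theta)\le(1+\varepsilon)OPT$.

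### 1.2 Data Streams and Coresets

A streaming algorithm knows $K,d,b,\varepsilon$ and reads $X$ in an arbitrary order. If it is randomized, it has to succeed with probability at least $2/3$. We write $\mathrm{poly}$ for a polynomial in $K,d,b,1/\varepsilon$ of absolute constant degree. Note that $\log n\le db$.

For $K$-means, coresets separate the exponential part of the running time from $n$ and give one-pass algorithms with space $\mathrm{poly}$ [FMS07, Che09]. The exponential part itself is conditionally near-optimal [KM26].

For Gaussian mixtures whose variances lie in $[\lambda,1/\lambda]$, Lucic et al. [LFKF18] construct coresets of size $O(d^4K^6\varepsilon^{-2}\lambda^{-4})$. In our setting this is polynomial in $\Delta$, and thus exponential in $b$. Feldman, Kfir and Wu [FKW19] remove the upper bound on the variances and allow arbitrary shapes, at a size that is polylogarithmic for fixed $K$ and $d$. Both results concern the marginal likelihood. We are not aware of an earlier superpolynomial space lower bound for finding a good spherical mixture.

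Our lower bounds use the following fact.

**Lemma 3 (augmented indexing [MNSW98, BJKK04]).** *Alice holds $u\in\{0,1\}^N$. Bob holds $i\in[N]$ and the bits $u_{i+1},\dots,u_N$. If Bob can output $u_i$ with probability at least $2/3$ after one message from Alice, then the message has $\Omega(N)$ bits. This holds even with shared randomness.*

## 2 Main Results (Theorems 4 and 6)

Let
$$\Lambda=\frac{\ln\log\Delta}{10^4\,\varepsilon}.$$

**Theorem 4.** *There is a constant $b_0$ such that the following holds for $d=1$ and $b\ge\max\{b_0,\varepsilon^{-2},K^2\}$. Every randomized one-pass algorithm that computes an $\varepsilon$-solution uses*
$$\Omega(2^D)\ \text{ bits},\qquad D=\min\{K,\lfloor\sqrt\Lambda\rfloor\}.$$
*This is already true for instances with at most $200b(2^D+K^2)$ points.*

The choice $\varepsilon=(100K)^{-2}$ and $b=\varepsilon^{-2}$ gives $D=K$, which yields the following.

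**Corollary 5.** *No one-pass algorithm computes $\varepsilon$-solutions in space $\mathrm{poly}$. For at most $n$ points on the line, with $K=\Theta(\log n)$, $1/\varepsilon=\Theta(\log^2n)$ and $b=\Theta(\log^4n)$, one pass needs $\Omega(n/\log^4n)$ bits.*

**Theorem 6.** *For all $K,d,b,\varepsilon$, there is a deterministic one-pass algorithm that computes an $\varepsilon$-solution in space*
$$\min\left\{2^K,\ 2^{O(\sqrt\Lambda)}\right\}\cdot\mathrm{poly}.$$

Thus the exponent in Theorem 4 is optimal up to a constant factor. For $K\le\sqrt\Lambda$, the two bounds agree up to the factor $\mathrm{poly}$. Our algorithms use exhaustive search, and we make no claim about their running time.

## 3 Proof of Theorem 4

The proof has three steps.

- In Section 3.1 we add points to an instance so that every $\varepsilon$-solution reveals whether one particular point is present. If it is, a whole cluster has to increase its variance.
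- In Section 3.2 we construct $2^D$ points, each of which can be tested in this way. Sets from which any one point can be left uncovered underlie Har-Peled's coreset lower bounds [Har04, Har06], including one that is exponential in $K$ for weighted centers on the line. Those bounds concern summaries that answer all queries. Here a single near-optimal solution has to give the answer, and this limits $D$.
- In Section 3.3 we apply Lemma 3.

### 3.1 Detect a Single Point

Let $d=1$. We drop the weights and measure costs in bits:
$$\ell_x(\mu,\sigma)=\log(\sqrt{2\pi}\,\sigma)+\frac{(x-\mu)^2}{2\sigma^2}\log e,\qquad \ell_X(\theta)=\sum_{x\in X}\min_k\ell_x(\mu_k,\sigma_k).$$
For $2\pi\sigma^2\ge 1$ we have
$$\ell_x(\mu,\sigma)\ \ge\ \max\left\{\log|x-\mu|,\ \log\sigma,\ \frac{(x-\mu)^2}{2\sigma^2}\right\}\ \ge\ 0,\tag{2}$$
where the first bound follows by minimizing over $\sigma>0$. Every $\varepsilon$-solution satisfies
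$$\ell_X(\theta)\le(1+\varepsilon)\,OPT/\ln2 .\tag{3}$$

**Lemma 7.** *Let $M=2^s\ge100bK^2$ with $s\in\mathbb N$. Let $x^*\in U$ and $I_k=[c_k,c_k+2^{\alpha_k})\subseteq[0,\Delta)$ for $k\in[K]$, where $x^*$ and all $c_k$ are multiples of $4$. Let $\alpha_k,\beta_k$ be integers with $s+2\le\alpha_k<\beta_k\le b$. Assume that*

1. *each $I_k$ has distance at least $2^{\beta_k+1}$ from $x^*$ and from every other interval, and*
2. $\displaystyle\sum_{k=1}^K\frac{\varepsilon\alpha_k+s}{\beta_k-\alpha_k}\le\frac1{100}$.

*Then there are a set $B\subseteq U$ of numbers congruent to $2$ modulo $4$ and a number $T$ with the following property. Let $A\subseteq\{x^*\}\cup\bigcup_kI_k$ be any set of multiples of $4$ with $|A|\le M/(100b)$. Then $X=A\cup B$ is an instance with at most $M$ points, and every admissible $\theta$ with (3) satisfies*
$$\ell_B(\theta)>T+M/2\iff x^*\in A .$$

*Proof.* Let $n_k=\lceil M/(\beta_k-\alpha_k)\rceil$, so that $100\le n_k\le M$ and $n_k\le 2M/(\beta_k-\alpha_k)$. Define
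$$B_k=\{c_k+2+j\,2^{\alpha_k-s}: 0\le j<n_k\}\subseteq I_k,\qquad B=\bigcup_kB_k,\qquad T=\sum_kn_k\alpha_k .$$
The second assumption gives
$$\varepsilon T+s|B|\le M/50.\tag{4}$$
Hence $|X|\le M$. All points of $X$ are even, so $X$ is an instance.

Consider an interval of length $2^\alpha$ and the Gaussian of weight $1/K$ with mean at its midpoint and $\sigma=2^{\alpha-1}$. Each point of the interval costs at most
$$\alpha-1+\log\sqrt{2\pi e}+\log K\le\alpha+s\quad\text{bits}.\tag{5}$$

*Case $x^*\notin A$.* The clusters $X\cap I_k$ give
$$OPT/\ln2\le T+s|B|+2b|A|\le T+M/25 .$$
By (2), (3) and (4),
$$\ell_B(\theta)\le(1+\varepsilon)\,OPT/\ln 2\le T+M/10.$$

*Case $x^*\in A$.* Applying (5) with $\alpha=b$ gives $OPT/\ln2\le2bM$. So $x^*$ costs at most $4bM\le M^2/2$ under $\theta$. By (2), some component $j$ has $|x^*-\mu_j|\le M\sigma_j$.

We claim that, for some $k$, every point of $B_k$ costs at least $\beta_k-s$. Let $V_k$ be the set of reals at distance less than $2^{\beta_k}$ from $I_k$. These $K$ sets are disjoint. If some $V_k$ contains no mean, the claim follows from (2).

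Otherwise each $V_k$ contains exactly one of the $K$ means, and we choose $k$ with $\mu_j\in V_k$. Then $|x^*-\mu_j|\ge2^{\beta_k}$, so $\sigma_j\ge2^{\beta_k-s}$. By (2), a point of $B_k$ costs at least $\beta_k-s$ under component $j$ and at least $\beta_k$ under every other component. This proves the claim.

Now let $l\ne k$. Each mean is at distance less than $2^{\alpha_l-s-1}$ from at most one point of $B_l$. Thus all but $K$ points of $B_l$ cost at least $\alpha_l-s-1$. Altogether,
$$\ell_B(\theta)\ge T+n_k(\beta_k-\alpha_k)-(s+1)|B|-K^2b\ge T+M-\frac M{25}-\frac M{100}>T+\frac M2 .\qquad\blacksquare$$

### 3.2 Generate Many Testable Points

**Lemma 8.** *Let $b$ be as in Theorem 4. Let $D,L,N$ be positive integers with $D\le\min\{K,L\}$, $DL\le\Lambda$ and $N\le e^{2\sqrt\Lambda}$. Let $s=\lceil\log(100b(N+K^2))\rceil$. Then there are multiples $x_S\in U$ of $4$, one for each $S\subseteq[L]$, with the following properties.*

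1. *For $R\neq S$, we have $x_R<x_S$ if and only if $\max(R\triangle S)\in S$.*
2. *For all $S,E\subseteq[L]$ with $|E|=D$, there are $K$ intervals that satisfy the assumptions of Lemma 7 for $x^*=x_S$ and cover every $x_R$ with $R\ne S$ and $\max(R\triangle S)\in E$.*

*Proof.* We take $b_0$ large enough for the estimates below. Since $1/\varepsilon\le\sqrt b$, we have $s=O(b^{1/4}\sqrt{\ln b})$, and so $s\le b^{1/3}$. Define
$$\gamma=400D\varepsilon,\qquad a_1=\lceil s/\varepsilon\rceil,\qquad a_{i+1}=a_i+\lceil\gamma a_i\rceil+3 .$$
Then $a_1\ge s+2$ and $\gamma a_i\ge4$. Hence $a_{i+1}\le(1+2\gamma)a_i$ and
$$a_{L+1}\le 2b^{5/6}e^{800\varepsilon DL}\le2b^{5/6+0.08}\le b/4 .$$
Let $x_S=\sum_{i\in S}2^{a_{i+1}-1}$. The first property is immediate.

For $i\in[L+1]$, let $J_i(S)$ be the half-open interval of length $2^{a_i}$ that starts at $x_{S\cap\{i,\dots,L\}}$. For $i\in[L]$, let $I_i(S)=J_i(S\triangle\{i\})$. The intervals $I_i(S)$ and $J_i(S)$ lie in $J_{i+1}(S)$, at offsets $0$ and $2^{a_{i+1}-1}$ in some order. Their distance is therefore at least $2^{a_{i+1}-2}$.

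The interval $J_i(S)$ contains $x_S$ and all $I_j(S)$ with $j<i$. It follows that $I_i(S)$ has distance at least $2^{a_{i+1}-2}$ from $x_S$ and from every other $I_j(S)$. If $\max(R\triangle S)=i$, then $x_R\in J_i(R)=I_i(S)$.

We use the $D$ intervals $I_i(S)$ with $i\in E$, and set $\alpha=a_i$ and $\beta=a_{i+1}-3$. Each contributes at most $2\varepsilon a_i/(\gamma a_i)=1/(200D)$ to the sum in Lemma 7.

For the other $K-D$ intervals we set $\alpha=a_1$ and $\beta=\lfloor b/2\rfloor$, and use the left endpoints $j2^{\beta+2}$ for $j\in[K-D]$. These intervals lie in $[0,\Delta)$. All earlier points and intervals lie in $[0,2^{b/4})$, so the distance condition holds. Together, the new intervals contribute at most $\sqrt b\cdot3b^{1/3}/(b/5)\le1/200$ to the sum. $\blacksquare$

### 3.3 Reduce from Indexing

*Proof of Theorem 4.* We may assume $D\ge1$. Apply Lemma 8 with $L=D$, $N=2^D$ and $E=[D]$. Index Alice's bits by the subsets of $[D]$.

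Alice runs the algorithm on $A=\{x_R:u_R=1\}$ and sends its memory to Bob, who holds an index $S$. Bob forms $B$ and $T$ for $x^*=x_S$ as in Lemma 7. They do not depend on $A$. He continues the run on $B$, obtains $\theta$, and compares $\ell_B(\theta)$ with $T+M/2$.

Whenever $\theta$ is an $\varepsilon$-solution, this reveals $u_S$. By Lemma 3, the memory has $\Omega(2^D)$ bits. The instance has at most $M\le200b(2^D+K^2)$ points. $\blacksquare$

## 4 Proof of Theorem 6

The algorithm preserves the costs of a restricted family of mixtures. This family contains an optimal mixture with slightly enlarged variances.

- In Section 4.1 we describe the cost of a point, up to polynomial factors, by an integer that we call its delay. We use Chan's shifted grids [Cha98].
- In Section 4.2 we bound the space in terms of a combinatorial width of the delay functions. This step combines sensitivity sampling [LS10], a counting argument in the spirit of [VX12], and merge-and-reduce [BS80, HM04].
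- In Sections 4.3 and 4.4 we decide which variances to enlarge and show that the resulting width is small. The recursion in Section 4.4 is the one for dyadic Hausdorff content in the proof of Frostman's lemma, applied to logarithms of diameters.

### 4.1 Estimate Costs by Delays

Let $Z=b+1$ and $m=2KdZ+1$. For $j\in\{0,\dots,m-1\}$ we define a binary tree $\mathcal T_j$ of half-open boxes. Its root is the cube $[-j\Delta/m,\,2^Z-j\Delta/m)^d\supseteq U$. A cube of side $2^z$ with $z\ge1$ is split into cubes of side $2^{z-1}$ by halving one coordinate after the other. The cube and the intermediate boxes have *level* $z$. The leaves are unit cubes and have level $0$.

A node $v$ of level $z_v$ has diameter at most $\sqrt d\,2^{z_v}$. We write $z(x,y)$ for the level of the lowest node that contains both $x$ and $y$.

**Lemma 9.** *For all $c_1,\dots,c_K\in U$, there is a tree $\mathcal T_j$ in which $2^{z(x,c_k)}\le4m\|x-c_k\|$ for all $k$ and all $x\in U\setminus\{c_k\}$.*

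*Proof.* Fix a coordinate $y$ of some $c_k$ and a level $z\le b$. Since $m$ is odd, the $m$ numbers $y+j\Delta/m$ are equally spaced modulo $2^z$. At most one of them is at distance less than $2^z/(2m)$ from a multiple of $2^z$. In total this excludes at most $KdZ<m$ values of $j$. For any other $j$, if $z(x,c_k)=z+1$, then $x$ and $c_k$ lie in different cubes of side $2^z$. Hence $\|x-c_k\|\ge2^z/(2m)$. $\blacksquare$

Fix an optimal solution for $X$. Define integer *heights* $h_k$ by $2^{h_k-1}\le\sqrt{2\pi}\,\sigma_k<2^{h_k}$. Since $2\pi\sigma_k^2\ge 1$ and $\sigma_k\le\Delta/2$, we have $h_k\in[Z]$. By (1),
$$OPT\ge\frac d2\sum_k|C_k|h_k\ge\frac{dn}2.\tag{6}$$
We call $c\in C_k$ *central* if $\|c-\mu_k\|^2\le2d\sigma_k^2$. By Markov's inequality, at least half of each cluster is central.

**Definition 10.** A *delay function* is a map $\tau:U\to\{0,\dots,b\}$. It is *good for $X$* if there are central points $c_k\in C_k$, a tree as in Lemma 9 for these points, and integers $h_k\le h_k'\le KZ$ such that

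- (a) $\tau(x)\le\max\{0,z(x,c_k)-h_k\}$ for all $x\in U$ and all $k$,
- (b) for every $x\in U$ there is a $k$ with $z(x,c_k)\le h_k'+\tau(x)$, and
- (c) $\sum_k|C_k|(h_k'-h_k)\le\frac\varepsilon8\sum_k|C_k|h_k$.

**Lemma 11.** *Let $\tau$ be good for $X$. Let $\theta'$ be the optimal mixture with each $\sigma_k$ replaced by $\sigma_k'=2^{h_k'-h_k}\sigma_k$. Then*
$$\mathcal L_X(\theta')\le\left(1+\frac\varepsilon4\right)OPT,\qquad\sum_{x\in X}4^{\tau(x)}\le9m^2dn,$$
*and $\mathcal L_x(\theta')\le30dKZ\cdot4^{\tau(x)}$ for all $x\in U$.*

*Proof.* The cost of $C_k$ grows by at most $d|C_k|(h_k'-h_k)\ln2$. So the first bound follows from (c) and (6).

For $x\in C_k$, property (a) and Lemma 9 give
$$4^{\tau(x)}\le1+\frac{16m^2\|x-c_k\|^2}{2\pi\sigma_k^2}.$$
Since $c_k$ is central, $\sum_{x\in C_k}\|x-c_k\|^2\le3d|C_k|\sigma_k^2$. Summing yields the second bound.

For the last bound, take $k$ from (b). Then $\|x-\mu_k\|^2\le2d\,4^{h_k'+\tau(x)}+4d\sigma_k^2$ and $2\pi(\sigma_k')^2\ge4^{h_k'-1}$. So the quadratic term of the cost is at most $8\pi d\,4^{\tau(x)}+2d\le28d\,4^{\tau(x)}$. The other two terms are at most $dh'_k\le dKZ$ and $\ln n\le dKZ$. $\blacksquare$

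### 4.2 Generate Summaries by Sampling

**Definition 12.** Let $\mathcal G$ be a family of delay functions. A set $P\subseteq U$ is *isolated at time* $t\in\mathbb Z$ if for every $x\in P$ there is a $\tau\in\mathcal G$ with $\{y\in P:\tau(y)>t\}=\{x\}$. The *width* of $\mathcal G$ is the largest size of a set that is isolated at some time.

For $t<0$, an isolated set has at most one point.

**Theorem 13.** *Let $\mathcal G$ have width at most $N$. Suppose that its members have descriptions of length $\mathrm{poly}$ that can be recognized and evaluated in space $\mathrm{poly}$. Then there is a deterministic one-pass algorithm with space $N\cdot\mathrm{poly}$ that outputs an $\varepsilon$-solution whenever $\mathcal G$ contains a function that is good for $X$.*

*Proof.* We replace the costs by integer surrogates, bound their total sensitivity, and maintain a summary for them.

*Surrogate costs.* Let $\kappa=\lceil80m^2/\varepsilon\rceil$ and $\Phi=30dKZ\kappa+3$. Consider the admissible mixtures with positive weights whose parameters $w_k,\mu_k,\sigma_k^2$ are rational, with numerators and denominators of at most $10dKZ$ bits. The mixture $\theta'$ of Lemma 11 is among them. For such a $\theta$, a fixed numerical routine computes an integer $\lambda_\theta(x)\in[\kappa\mathcal L_x(\theta),\kappa\mathcal L_x(\theta)+2]$.

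Let $\mathcal F$ consist of those functions
$$\varphi(x)=\lambda_\theta(x)+4^{\tau(x)},\qquad\tau\in\mathcal G,$$
that satisfy $\varphi(x)\le\Phi\,4^{\tau(x)}$ for all $x\in U$. Then $\log|\mathcal F|\le\mathrm{poly}$, and $\mathcal F$ can be enumerated in space $\mathrm{poly}$. For a multiset $Y$, let $\varphi(Y)=\sum_{y\in Y}\varphi(y)$.

We always have $\kappa\mathcal L_X(\theta)\le\varphi(X)$. If $\mathcal G$ contains a good function, then Lemma 11 and (6) give a $\varphi^*\in\mathcal F$ with
$$\varphi^*(X)\le\kappa\left(1+\frac\varepsilon4\right)OPT+10m^2dn\le\kappa\left(1+\frac\varepsilon2\right)OPT.\tag{7}$$

*Total sensitivity.* Let $Y$ be a multiset of points of $U$. We treat copies as different elements. For $y\in Y$, let $s(y)=\max_{\varphi\in\mathcal F}\varphi(y)/\varphi(Y)$, and let $\tau_y$ be the delay function of a maximizer. Put $t_y=\tau_y(y)-1$ and $S_y=\{y'\in Y:\tau_y(y')>t_y\}$. Since $4^\tau\le\varphi\le\Phi4^\tau$, we have $s(y)\le\Phi/|S_y|$.

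Fix one of the $Z$ possible values $t$ of $t_y$. Let $Y_r$ consist of the elements with $t_y=t$ and $|S_y|\le r$. Join each $y\in Y_r$ to the other elements of $S_y\cap Y_r$. This graph has average degree at most $2r-2$, so by Turán's theorem it has an independent set of size at least $|Y_r|/(2r)$.

An independent set consists of distinct points and is isolated at time $t$. Hence $|Y_r|\le2rN$. In other words, among the elements with $t_y=t$, the $i$-th smallest value of $|S_y|$ is at least $i/(2N)$. Therefore
$$\sum_{y\in Y}s(y)\le2\Phi ZN(1+\ln|Y|).\tag{8}$$

*Reducing a multiset.* Let $|Y|\le2^{db+1}$, $\eta=\varepsilon/(8db)$ and $\nu=12\eta^{-2}\ln(8(|\mathcal F|+1))$. Put
$$\bar s(y)=s(y)+\frac1{|Y|},\qquad u_y=\max\left\{1,\left\lfloor\frac1{\nu\bar s(y)}\right\rfloor\right\}.$$
Form $Y'$ by keeping each $y$ independently with probability $1/u_y$ and giving it multiplicity $u_y$.

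Let $\varphi$ be a member of $\mathcal F$ or the constant function $1$. Then $\varphi(Y')$ has mean $\varphi(Y)$, and each of its non-constant summands is at most $\varphi(Y)/\nu$. By the Chernoff bound and a union bound, with probability at least $3/4$ all these functions satisfy $|\varphi(Y')-\varphi(Y)|\le\frac\eta2\varphi(Y)$. This implies
$$e^{-\eta}\varphi(Y)\le\varphi(Y')\le e^\eta\varphi(Y).\tag{9}$$
Since $1/u_y\le2\nu\bar s(y)$, the expected number of kept elements is at most $N\cdot\mathrm{poly}$ by (8). By Markov's inequality, some $Y'$ with at most $N\cdot\mathrm{poly}$ distinct points satisfies (9). We find one by trying all multiplicity vectors with entries up to $2^{db+2}$ on the support of $Y$.

*The algorithm.* Each new point is a summary of rank $0$. Whenever two summaries have the same rank, we replace them by a reduction of their union, whose rank is one higher. Ranks never exceed $db$. By (9) for the constant function, all multisets have size at most $e^{\varepsilon/8}n\le2^{db+1}$. So the space is $N\cdot\mathrm{poly}$.

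At the end, the union $Y$ of the stored summaries preserves each $\varphi(X)$ up to a factor $e^{\pm\varepsilon/8}$. We output the mixture $\theta$ of a function $\varphi\in\mathcal F$ that minimizes $\varphi(Y)$. By (7),
$$\kappa\mathcal L_X(\theta)\le\varphi(X)\le e^{\varepsilon/4}\varphi^*(X)\le\kappa(1+\varepsilon)OPT.\qquad\blacksquare$$

### 4.3 Choose the Variances to Enlarge

Let
$$p=2+\left\lfloor(\varepsilon\ln Z)^{-1/2}\right\rfloor,\qquad q=\left\lceil\frac{64}{\varepsilon p}\right\rceil.$$
Consider a tree $\mathcal T_j$, arbitrary *anchors* $c_1,\dots,c_K\in U$, and arbitrary heights $h_1,\dots,h_K\in[Z]$. For a node $v$, let
$$W(v)=\sum_{k:\,c_k\in v}h_k^p .$$
Suppose that both children of $v$ contain anchors. The child with the smaller value of $W$ is called *light*, with ties broken by a fixed rule. We denote its value by $\omega_v$.

For each integer $i\ge1$ with $2^i\omega_v\le W(v)$, there is a *patch* $(v,i)$. In particular, $(v,1)$ exists. The patch $(v,i)$ has *weight* $2^{-i}$, *reach*
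$$R(v,i)=\left\lfloor\min\{2^{i+1}\omega_v,\,W(v)\}^{1/p}\right\rfloor,$$
and *time* $z_v-R(v,i)$. Selecting it will mean raising the height of an anchor in $v$ to $R(v,i)$.

**Definition 14.** A *schedule* consists of a tree, anchors, heights, and a set of *selected* patches with the following property.

> (∗) For all $x\in U$ and $t\in\{0,\dots,b\}$: if the patches $(v,i)$ with $x\in v$ and time at most $t$ have total weight at least $q$, then one of them is selected.

For a node $v$ that contains an anchor, let $r_v$ be the maximum of the heights of the anchors in $v$ and the reaches of the selected patches $(v,i)$. Such a node is *active* at time $t$ if $z_v-t\le r_v$. The delay function of the schedule maps $x$ to the first integer $t\ge0$ at which $x$ lies in an active node.

The root is active at time $b$, so this is indeed a delay function. By construction,
$$1\le r_v^p\le W(v).\tag{10}$$
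Let $\mathcal G$ be the family of the delay functions of all schedules. There are at most $K\log(KZ^p)$ patches. So schedules can be described, recognized and evaluated in space $\mathrm{poly}$.

**Lemma 15.** *For every instance $X$, the family $\mathcal G$ contains a function that is good for $X$.*

*Proof.* Take central anchors $c_k\in C_k$, the heights of the optimal solution, and the tree from Lemma 9. The *price* of a patch $(v,i)$ is the minimum of $|C_k|(R(v,i)-h_k)$ over the anchors $c_k$ in the light child of $v$. One index $k$ that attains the minimum is the *payer* of the patch. Prices are nonnegative, because $h_k^p\le\omega_v$ for these anchors.

We first show that
$$\sum_{(v,i)}2^{-i}\operatorname{price}(v,i)\le\frac8p\sum_k|C_k|h_k.\tag{11}$$
Bound each minimum by the average with coefficients $h_k^p/\omega_v$. If $c_k$ lies in the light child of $v$, then the contribution of $k$ to the term of $(v,i)$ is at most
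$$|C_k|h_k\cdot\frac{(2\zeta)^{1/p}-1}{\zeta},\qquad\text{where }\ \zeta=\frac{2^i\omega_v}{h_k^p}\ge2 .$$

For fixed $k$, any two of these values $\zeta$ differ by a factor of at least $2$. This is clear for patches at the same node. If $v'$ lies above $v$ and its light child contains $c_k$, then $\omega_{v'}\ge W(v)\ge2^i\omega_v$, and every patch at $v'$ has index at least $1$. So each range $[2^l,2^{l+1})$ with $l\ge1$ contains at most one value $\zeta$. Since $p\ge2$, Bernoulli's inequality gives
$$\sum_{l\ge1}2^{-l}\left(2^{(l+2)/p}-1\right)\le\frac2p\sum_{l\ge1}2^{-l}\left(2^{(l+2)/2}-1\right)<\frac8p .$$
This proves (11).

Next we select patches. Let $I\in\mathbb N$ be at least as large as every patch index. Replace each patch $(v,i)$ by $2^{I-i}$ copies located at $v$, each with the price and time of the patch. Fix a total order of all copies by nondecreasing time.

We use $Q=q2^I$ colors and process the tree from the top. We maintain that, on each path from the root, the $Q$ earliest copies have distinct colors. If the path has fewer copies, this applies to all of them. When a path is extended to a node $v$, its $Q$ earliest copies consist of some of the previous $Q$ earliest copies and some copies at $v$. We give the latter distinct colors that the former do not use. The other copies at $v$ stay uncolored.

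Take the color whose copies have the least total price, and select the patches that have a copy of this color. In the situation of (∗), the $Q$ earliest copies on the path to $x$ have time at most $t$ and carry all colors. So (∗) holds. By (11) and $pq\ge64/\varepsilon$, the selected patches have total price at most
$$\frac8{pq}\sum_k|C_k|h_k\le\frac\varepsilon8\sum_k|C_k|h_k .$$

Let $h_k'$ be the maximum of $h_k$ and the reaches of the selected patches with payer $k$. Then $h_k'\le(KZ^p)^{1/p}\le KZ$, and the last inequality gives (c). Property (a) holds because $r_v\ge h_k$ whenever $c_k\in v$. Property (b) holds because every active node $v$ contains an anchor $c_k$ with $r_v\le h_k'$. $\blacksquare$

### 4.4 Bound the Width

**Lemma 16.** *The width of $\mathcal G$ is at most $m\cdot\min\{2^K,\,2Z^pe^{2q}\}$.*

*Proof.* Let $P\neq\emptyset$ be isolated at time $t\ge0$. At the loss of a factor $m$, we may assume that the schedules for all points of $P$ use the same tree.

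For $x\in P$, a *side node* is a node that does not contain $x$ but whose parent does. In the schedule for $x$, no node that contains $x$ is active at time $t$. Hence every point of $P$ in a side node $u$ lies in an active node contained in $u$.

*First bound.* Walk down from the root, always to a child that contains at least half of the current points of $P$. We reach a point $x\in P$ for which at least $\log|P|$ side nodes meet $P$. These nodes are disjoint, and each contains an anchor of the schedule for $x$. Thus $|P|\le2^K$.

*Second bound.* Let $y_v=\max\{1,z_v-t\}$. For a leaf $v$, let $H(v)=|P\cap v|\in\{0,1\}$. For a node $v$ with children $v',v''$, let
$$H(v)=\min\{y_v^p,\ H(v')+H(v'')\},\qquad\rho_v=\max\left\{1,\ \frac{H(v')+H(v'')}{y_v^p}\right\}.$$
Then $H(v')+H(v'')=\rho_vH(v)$. By induction from the leaves, $|P\cap v|$ is at most $H(v)$ times the largest product of the numbers $\rho$ along a path from $v$ down to a point of $P$. So there is an $x\in P$ with
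$$|P|\le Z^p\prod_{v\ni x}\rho_v,\tag{12}$$
where the product runs over inner nodes.

From now on, we use the schedule for this $x$. By (10), an active node $u$ has $H(u)\le y_u^p\le W(u)$. Moreover, $H$ is subadditive and vanishes on nodes disjoint from $P$, while $W$ is additive. It follows that $H(u)\le W(u)$ for every side node $u$. Adding up along the path to $x$ gives $H(v)\le W(v)+1$ for every node $v\ni x$.

Consider a node $v\ni x$ with $\rho_v>1$, and let $v'$ be its child that contains $x$. Both $H(v')$ and $H(v'')$ are at most $y_v^p$, so
$$0<\rho_v-1\le\frac{\min\{H(v'),H(v'')\}}{y_v^p}\le1.\tag{13}$$
In particular, $W(v'')>0$. Moreover, $W(v)+1\ge H(v')+H(v'')>y_v^p$. By integrality, $W(v)\ge y_v^p$.

At most one such node has $W(v')=0$, and it contributes a factor of at most $2$ to (12). At every other such node, $\omega_v\ge 1$ is defined, and (13) gives
$$\rho_v-1\le\frac{\omega_v+1}{y_v^p}\le\frac{2\omega_v}{y_v^p}.$$
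Let $i\ge1$ be minimal with $2^{i+1}\omega_v\ge y_v^p$. Either $i=1$, or $2^i\omega_v<y_v^p\le W(v)$. In both cases, the patch $(v,i)$ exists and has weight at least $(\rho_v-1)/2$. Its reach is at least $y_v$, so its time is at most $t$.

Since the delay of $x$ exceeds $t$, no patch of time at most $t$ on the path to $x$ is selected. By (∗), these patches have total weight less than $q$. Hence $\prod_{v\ni x}\rho_v\le2e^{2q}$, and (12) yields the claim. $\blacksquare$

*Proof of Theorem 6.* By the choice of $p$ and $q$,
$$2Z^pe^{2q}\le2e^2Z^2\exp\left(129\sqrt{\varepsilon^{-1}\ln Z}\right).$$
An instance requires $b\ge2$, so $\ln Z=O(\ln\log\Delta)$. The theorem now follows from Theorem 13 and Lemmas 15 and 16. $\blacksquare$

## 5 Special Cases and Variants

### 5.1 Two Passes or Many Components

**Corollary 17.** *A randomized two-pass algorithm computes an $\varepsilon$-solution in space $\mathrm{poly}$. If $K\ge8(b+1)/\varepsilon$, then one deterministic pass with space $\mathrm{poly}$ suffices.*

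*Proof.* Suppose that some optimal cluster has $|C_k|\le\varepsilon n/(8Z)$. Then the zero function is good for $X$: set $h_k'=Z$ and leave the other heights unchanged. Such a cluster exists if $K\ge8Z/\varepsilon$, so Theorem 13 gives the second claim.

For the first claim, the first pass draws a set $S$ of $r=\lceil16Z\varepsilon^{-1}\ln(3K)\rceil$ independent uniform samples from $X$. Let $\mathcal G_S$ consist of the zero function and all functions
$$\tau(x)=\min_k\max\{0,z(x,c_k)-h_k\}$$
with any of the $m$ trees, anchors in $S$, and heights in $[Z]$. If all optimal clusters have more than $\varepsilon n/(8Z)$ points, then $S$ contains a central point of each with probability at least $2/3$. In this event, $\mathcal G_S$ contains a good function with $h'_k=h_k$ for all $k$.

For a fixed tree, $\tau(x)$ depends on $x$ only through the lowest node that contains $x$ and meets $S$. At most $r(dZ+1)$ nodes meet $S$. So $\mathcal G_S$ has width at most $mr(dZ+1)$, and the second pass applies Theorem 13. $\blacksquare$

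The second claim explains why Theorem 4 bounds $K$ in terms of $b$.

### 5.2 Streams with Deletions

The second algorithm of [BBB16] enumerates a grid of about $(\varepsilon^{-1}\log\log\Delta)^K$ tuples of variances. If the stream may delete points, this quantity becomes a space lower bound, up to a factor $K^{O(K)}$ for $K\ge2$. We do not prove a matching upper bound for this model.

**Corollary 18.** *Under the assumptions of Theorem 4, let $K^2\le\Lambda$. Every randomized one-pass algorithm that computes an $\varepsilon$-solution for a stream of insertions and deletions uses*
$$\Omega\left(\left(\frac{\ln\log\Delta}{2\cdot10^4\,\varepsilon K^2}\right)^K\right)\ \text{ bits}.$$

*Proof.* Let $D=K$, $L=\lfloor\Lambda/K\rfloor$ and $N=\binom LK$. Then
$$\left(\frac{\Lambda}{2K^2}\right)^K\le N\le\left(\frac{e\Lambda}{K^2}\right)^K\le e^{2\sqrt\Lambda},$$
so Lemma 8 applies. Index Alice's bits by the $K$-element sets $R\subseteq[L]$, in increasing order of $x_R$. She inserts the points $x_R$ with $u_R=1$.

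Bob holds $S$ and knows all later bits, so he can delete Alice's points above $x_S$. Every remaining point $x_R\ne x_S$ has $\max(R\triangle S)\in S$. Bob now proceeds as in Section 3.3 with $E=S$, and Lemma 3 gives the bound $\Omega(N)$. $\blacksquare$

### 5.3 Uniform Weights and Marginal Likelihood

**Corollary 19.** *Theorem 4 and Corollary 18 also hold for each of the following tasks:*

1. *computing an admissible $(1+\varepsilon)$-approximation for the uniform-weight problem UCMLE of [BBB16], which omits the terms $-\ln w_k$;*
2. *minimizing the negative marginal log-likelihood over admissible mixtures within a factor $1+\varepsilon$;*
3. *computing a number $V$ with $OPT\le V\le(1+\varepsilon)OPT$.*

*Proof.* The first two objectives lie between $\ell_X(\theta)\ln2$ and $\mathcal L_X(\theta)$, and their optimal values are at most $OPT$. So the output satisfies (3), which is all that Lemma 7 requires.

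For the third task, the proof of Lemma 7 gives $V/\ln2\le T+M/10$ if $x^*\notin A$. If $x^*\in A$, applying the lemma to an optimal mixture gives $V/\ln2>T+M/2$. $\blacksquare$
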